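# The Link Cost of Active Secure Neighbor Selection in Multi-Agent Systems with $F$-Local Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many links active neighbor selection must open when the selection itself is under an $F$-local Byzantine attack. There are $N$ synchronous agents on an undirected candidate graph, with no signatures, trusted broadcast or ideal detector. Protocols are deterministic, messages may have any length, and the cost is the number of links ever used. If each agent knows only its own candidates and the attack may start at once, the optimal worst-case cost of resilient consensus on $r$-robust graphs is $\Theta(N^{3/2})$ for all fixed $F\ge1$ and $r\ge2F+1$.

More generally, suppose that agents know the graph up to $\rho$ hops and that the first $\tau\in\{0,1\}$ steps are attack-free, and put $\kappa=2\rho+\tau$. A distributed strategy is given in which each normal agent selects $O(\kappa^4F^{1-1/\kappa}N^{1/\kappa})$ neighbors. Afterwards, any two adjacent normal agents communicate without error, whatever the candidate graph. For fixed $\kappa$ and $F$, this order is optimal even for keeping the normal agents of an $(F+1)$-robust graph connected, provided that $\kappa\in\{2,3,5\}$ or $F$ is large enough in terms of $\kappa$. All lower bounds are attained in attack-free runs.

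## I. Introduction

Resilient consensus of multi-agent systems (MASs) relies on redundant communication. Mean-subsequence-reduced (MSR) algorithms discard extreme values. They tolerate $F$ Byzantine neighbors per normal agent on $(2F+1)$-robust graphs, but they use every available link [2]. Detector-based methods isolate the attackers and require the remaining agents to stay connected [3]. Reducing the communication needed by such defenses is a recognized problem [4]. Robust graphs with few edges can be built if the topology is freely designed [5], but often the possible links are given.

Gao, Wang, Zhang, Zhao, Shi and Zuo [1] proposed to keep the redundancy in a graph of candidate links and to let each agent activate only a few of them. On an $(F+1)$-robust candidate graph, their active secure neighbor selection (ASNS) strategy connects the normal agents by a spanning tree. It relies on a detector that exposes the attackers, a broadcast of the detection results, and an eigenvector of a network-wide matrix. This leaves open what selection costs when all information about distant agents arrives through neighbors that may lie.

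Existing work covers parts of this question. Parter and Tzalik [6], following [7], showed that a planner who knows the graph can preserve connectivity under all $F$-local failures with $O(FN\log(N/F))$ edges. The effect of topology knowledge on the feasibility of broadcast under $F$-local attacks was characterized in [8], building on [9], [10], with all links available. Without faults, a trade-off between the knowledge radius and the number of bounded-length messages was found in [11]. With long messages, however, a depth-first traversal needs only $N-1$ links.

The contributions of this paper are as follows, in the model of the abstract.

1. A selection strategy is designed that runs under attack on any candidate graph. Each normal agent selects at most $5\kappa^4F^{1-1/\kappa}N^{1/\kappa}$ neighbors. One step of the full graph is then reproduced exactly in $2\kappa-1$ steps (Theorem 1).
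2. For $\kappa=2$ and any fixed $r\ge2$, resilient consensus on $r$-robust graphs is shown to need $\Omega(N^{3/2})$ links, even for $F=1$. For $\kappa=2$ and $F\le N^{1/3}$, keeping the normal agents of $(F+1)$-robust graphs connected costs $\Theta(\sqrt F\,N^{3/2})$ (Theorems 1 and 2).
3. For fixed $\kappa$ and fixed $F\ge F_\kappa$, where $F_2=F_3=F_5=1$, the latter task costs $\Theta(N^{1+1/\kappa})$ (Theorems 1 and 3). In particular, for agents that know only their candidates, the attack-free initial step assumed in [1] lowers the exponent from $3/2$ to exactly $4/3$.

Section II fixes the notation and Section III formulates the problem. Section IV contains the strategy and the lower bounds. Section V discusses the results, and Section VI concludes.

## II. Preliminaries

Graphs are simple and undirected. A walk may repeat vertices, whereas a path may not. The girth is the length of a shortest cycle. Table I lists the main symbols.

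**Table I. Notations**

| Symbol | Definition |
|---|---|
| $\mathcal G=(\mathbb V,\mathbb E)$ | Candidate graph, with $\mathbb V=\{1,\dots,N\}$ |
| $\mathcal A$, $\mathcal B$ | Sets of normal and Byzantine agents |
| $\rho\ge1$ | Radius of the initial topology knowledge |
| $\tau\in\{0,1\}$ | Number of attack-free initial steps |
| $\kappa$ | $2\rho+\tau$ |
| $\Lambda$ | $F^{1-1/\kappa}N^{1/\kappa}$, where $1\le F\le N$ |

**Definition 1** ($r$-robustness [2]). A graph is $r$-robust if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $r$ neighbors outside that set.

The following criterion is standard [2].

**Lemma 1.** Suppose that the vertices of a graph can be ordered so that the first $2r-1$ form a clique and every later vertex has at least $r$ earlier neighbors. Then the graph is $r$-robust.

*Proof.* Of two disjoint nonempty sets, one contains at most $r-1$ vertices of the clique. Its first vertex has at least $r$ neighbors outside it. ∎

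## III. Problem Formulation

### A. System Model

The candidate graph $\mathcal G$ plays the role of the initial pre-discriminative graph of [1]. The neighbors of an agent in $\mathcal G$ are its *candidates*. The *view* of agent $i$ is the set of edges with an end within distance $\rho-1$ of $i$. For $\rho=1$, it is just the list of candidates.

Initially, agent $i$ knows its name $i$, its view, its state $x_i(0)\in\mathbb R$, and $N,F,\rho,\tau$. At each step $k=0,1,\dots$, it may send arbitrary messages to any of its candidates. Messages arrive within the step, and the receiver knows the immediate sender. Protocols are deterministic, with no limit on memory or computation.

**Definition 2** (Link cost). The cost of a run is the number of edges on which a normal agent ever sends a message.

Counting only the links in use at one time would say little in this model, since an agent can visit its candidates in turn.

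### B. Attack Model

Byzantine agents know the whole system and may collude. They may send different messages to different candidates.

**Assumption 1** ($F$-local attack [2]). The set $\mathcal B$ is fixed and unknown. Each normal agent has at most $F$ candidates in $\mathcal B$. If $\tau=1$, the Byzantine agents follow the protocol at step $0$.

A run is *attack-free* if $\mathcal B=\varnothing$.

**Definition 3** (Objectives). Consider all runs on a given class of candidate graphs under Assumption 1.

- A protocol achieves *secure selection* if, in every run, the edges between normal agents that ever carry a message connect $\mathcal A$.
- It achieves *resilient consensus* if $x_i(k)-x_j(k)\to0$ for all $i,j\in\mathcal A$ in every run, and if in attack-free runs with equal initial states, all states converge to that initial value.

Secure selection is the undirected form of the spanning-tree objective of [1]. The validity requirement for consensus is deliberately weak, which strengthens the lower bound. The upper bound gives the usual convex-hull validity.

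## IV. Main Results

First, a certificate is constructed with which an agent can safely do without a candidate link. The selection strategy is built on it. The lower bounds follow.

### A. Construction of Relay Certificates

An agent *selects* a candidate by sending it a request. From then on, the two are *partners*. If $\tau=1$, a request sent at step $0$ includes the sender's view. The *trusted edges* of an agent are those in its own view and, if $\tau=1$, those in the views it receives at step $0$. All trusted edges belong to $\mathbb E$.

A *route of type $(s,t)$* is a sequence $(w_0,\dots,w_{s+t})$ of agents, where $1\le s\le\kappa-1$ and $1\le t\le\kappa$.

A *relay* lasts $2\kappa-1$ steps and floods messages with their routes attached, as in [12]. For each type, every agent sends to its partners a record containing the type, its message and its name. An agent takes a record only from the partner named last in it, and takes at most one record for each type and sequence of names. It appends its own name and forwards the record to its partners, until the route is complete. Two checks are made on the way.

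- **(C1)** Agent $w_s$ passes the record from $w_{s-1}$ to $w_{s+1}$ only if both selected it at step $0$, and only if $w_{i-1}w_i$ is a trusted edge for every $\rho\le i\le s$.
- **(C2)** Agent $w_{s+t}$ *accepts* the route only if $w_0$ is its candidate, and only if $w_{i-1}w_i$ lies in its view for every $1\le i\le\min\{s,\rho-1\}$.

Call a route *clean* if it is a walk of normal agents along partner links, its ends are candidates of each other, and both $w_{s-1}$ and $w_{s+1}$ selected $w_s$ at step $0$. A clean route stays clean.

For a probability distribution $p$ on routes of one type from $u$ to $v$, define

$$
\begin{aligned}
\operatorname{risk}(p)={}&F\sum_{i=1}^{s}\sum_{\pi}\max_x\,p\{(w_0,\dots,w_{i-1})=\pi,\ w_i=x\}\\
&+F\sum_{i=s}^{s+t-1}\sum_{\sigma}\max_x\,p\{w_i=x,\ (w_{i+1},\dots,w_{s+t})=\sigma\}.
\end{aligned}\tag{1}
$$

This quantity does not change if all routes are reversed and $s,t$ are exchanged.

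**Proposition 1.** Let $u$ and $v$ be normal agents.

(a) In every relay, each clean route from $u$ to $v$ is accepted and delivers the message of $u$. Conversely, an accepted route that consists of normal agents is clean.

(b) If $p$ is supported on routes from $u$ that $v$ has accepted, then the routes that are not clean have total probability at most $\operatorname{risk}(p)$.

*Proof.* (a) On a clean route, $w_{i-1}$ is within distance $i$ of $v$, so (C2) holds. If $s\le2\rho-1$, each $w_i$ with $\rho\le i\le s$ is within distance $\rho-1$ of $w_s$, so (C1) holds. Otherwise $s=2\rho$ and $\tau=1$. The required edges then lie in the view of $w_{s-1}$, which $w_s$ received at step $0$. The converse follows by tracing the record backwards from $v$.

(b) Consider an accepted route that contains a Byzantine agent.

Suppose first that one occurs at a position $i\ge s$, and take the last such position. All later agents are normal, so $w_{i+1}$ really received the record from $w_i$. Thus, given $(w_{i+1},\dots,w_{s+t})$, agent $w_i$ is one of at most $F$ Byzantine candidates of the normal agent $w_{i+1}$. The second line of (1) bounds the probability of these routes.

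Otherwise $w_s,\dots,w_{s+t}$ are normal, so both checks were really made. Hence $(w_0,\dots,w_s)$ is a walk in $\mathcal G$. Its first Byzantine agent $w_i$ is one of at most $F$ Byzantine candidates of the normal agent $w_{i-1}$. The first line of (1) bounds the probability of these routes. ∎

For $2\le j\le\kappa$, put $\theta_j=1/(\kappa+2-j)$. Then

$$
\frac1\kappa\le\theta_j\le\frac12,\qquad \frac{\theta_j}{1-\theta_j}=\theta_{j+1}\quad(j<\kappa).\tag{2}
$$

**Definition 4** (Certificate). A *$j$-certificate* of $v$ for $u$ is a distribution $p$ with $\operatorname{risk}(p)<\theta_j$, supported on routes from $u$ that $v$ has accepted, all of one type $(s,t)$ with $s,t\le j$.

For each type, minimizing (1) is a linear program of size $N^{O(\kappa)}$, which $v$ can solve locally.

### B. Design of the Active Secure Neighbor Selection Strategy

Set $K=4\kappa^3F$ and $D=\lceil4\kappa^3\Lambda\rceil$. Since $\Lambda\ge F$,

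$$
D\ge K,\qquad D^\kappa>2NK^{\kappa-1}.\tag{3}
$$

> **Algorithm 1.** Certified neighbor selection at agent $v$
>
> *Stage 1 (step 0).* Select the $D+F$ candidates with the smallest names, or all candidates if there are fewer.
>
> *Stage $j$, for $j=2,\dots,\kappa$.* Repeat the following round $D+F$ times.
> 1. Take part in a relay of empty messages, and store the accepted routes.
> 2. Call a candidate *open* if it is not a partner and $v$ has no $j$-certificate for it.
> 3. Select the open candidate with the smallest name, if there is one.
>
> *Operation.* Exchange messages directly with partners, and run a relay. For any other candidate, use a fixed $\kappa$-certificate and adopt the message delivered by routes of total probability above $1/2$. If there is no such message, adopt a default value.

Call a normal agent *busy* in a stage if it makes $D+F$ selections in that stage. The aim is to show that nobody is busy in stage $\kappa$. One difficulty is that attackers can help $u$ to certify $v$ while withholding the same help from $v$. The increasing thresholds deal with this.

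**Lemma 2.** If a normal agent $v$ selects a normal agent $u$ in stage $j+1$, where $1\le j<\kappa$, then $u$ was busy in stage $j$.

*Proof.* Suppose not. If $j=1$, then $u$ selected all its candidates, so $u$ and $v$ are already partners.

If $j\ge2$, then $u$ had no open candidate in some round of stage $j$. As $v$ was not its partner, $u$ had a $j$-certificate for $v$. By Proposition 1, the clean routes of this certificate have probability greater than $1-\theta_j$. Condition on these routes and reverse them. The reversed type is allowed because $s,t\le j\le\kappa-1$. The reversed routes are clean, so $v$ accepts them in every later relay. Their risk is less than $\theta_j/(1-\theta_j)=\theta_{j+1}$.

In both cases $u$ is never open for $v$ in stage $j+1$, a contradiction. ∎

The next proposition shows that a busy agent reaches many different agents. Growing such families in stages resembles the spanner constructions of [13], [14], and walks are counted under bounded-degree faults in [7]. Here the families occur only in the analysis, since the agents cannot tell which walks are normal.

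**Proposition 2.** Let a normal agent $v$ be busy in stage $j$. Then there is a set $\mathcal T_j(v)$ of walks of length $j$ from $v$, through normal agents and along partner links present at the end of stage $j$, such that:

(a) each initial segment has at most $D$ continuations by one step, and the last agent of each walk was selected at step $0$ by its predecessor;

(b) at most $K^{j-1}$ walks end at any one agent;

(c) $|\mathcal T_j(v)|\ge\bigl(1-\frac{j-1}{2\kappa}\bigr)D^j$.

*Proof.* A busy agent selects at least $D$ normal agents in the stage. For $j=1$, take the edges to $D$ of them.

Assume the statement for some $j<\kappa$, and let $v$ be busy in stage $j+1$. Let $u_1,\dots,u_D$ be the first $D$ normal agents that it selects in this stage, in order. By Lemma 2, the sets $\mathcal T_j(u_h)$ exist.

Start with $\mathcal T=\varnothing$ and process $u_1,\dots,u_D$ in turn. Just before processing $u_h$, call an agent *full* if at least $(K-1)K^{j-1}$ walks of $\mathcal T$ end there. Reject the walks of $\mathcal T_j(u_h)$ that end at a full agent. Prefix all the others with $v$ and add them to $\mathcal T$. This preserves (a), and at most $K^j$ walks of $\mathcal T$ ever end at one agent.

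We claim that fewer than $D^j/(2\kappa)$ walks are rejected for each $h$. Suppose instead that $n\ge D^j/(2\kappa)$ walks of $\mathcal T_j(u_h)$ are rejected, and consider $\mathcal T$ just before $u_h$ is processed.

At most $K^{j-1}$ rejected walks end at any full agent. We can therefore assign to each rejected walk $Q$ a set of $K-1$ walks $P\in\mathcal T$ with the same end, using no $P$ twice. Following $Q$ and then the reverse of $P$ gives $(K-1)n$ distinct routes of type $(j,j+1)$ from $u_h$ to $v$. They were all clean before the round in which $v$ selected $u_h$, so $v$ accepted them in that round.

Let $p$ be uniform on these routes. In the $i$-th term of the first line of (1), there are at most $D^{i-1}$ prefixes. Each one-step extension of a prefix lies on at most $(K-1)D^{j-i}$ routes. Each of these $j$ terms thus counts at most $(K-1)D^{j-1}$ routes. Since no $P$ is used twice, each of the $j+1$ terms of the second line likewise counts at most $D^j$ routes. Therefore

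$$
\operatorname{risk}(p)\le F\,\frac{j(K-1)D^{j-1}+(j+1)D^j}{(K-1)n}
\le\frac{2\kappa(2\kappa-1)F}{K-1}<\frac1\kappa\le\theta_{j+1}.
$$

So $u_h$ was not open when it was selected. This contradiction proves the claim.

Each $u_h$ thus contributes at least $(1-\frac{j}{2\kappa})D^j$ walks, and the final set $\mathcal T$ satisfies (c) for $j+1$. ∎

**Theorem 1.** Under Assumption 1, Algorithm 1 has the following properties on every candidate graph.

(a) The selection ends after $1+2\kappa(\kappa-1)(D+F)$ steps. Each normal agent selects at most $5\kappa^4\Lambda$ candidates, and the cost of the run is at most
$$5\kappa^4F^{1-1/\kappa}N^{1+1/\kappa}.$$

(b) In every later relay, each normal agent obtains the exact message of each of its normal candidates.

(c) Secure selection is achieved if $\mathcal G$ is $(F+1)$-robust. If $\mathcal G$ is $(2F+1)$-robust, running W-MSR on the adopted messages achieves resilient consensus, with a limit in the convex hull of the normal initial states.

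*Proof.* (a) Each round takes $2\kappa$ steps. An agent makes at most $\kappa(D+F)$ selections and has at most $F$ Byzantine partners. Moreover, $\kappa(D+F)+F\le(4\kappa^4+2\kappa+1)\Lambda\le5\kappa^4\Lambda$.

(b) If a normal agent $v$ were busy in stage $\kappa$, Proposition 2 would give
$$D^\kappa/2\le|\mathcal T_\kappa(v)|\le NK^{\kappa-1},$$
contrary to (3). So each candidate of $v$ is a partner or has a $\kappa$-certificate. For a normal candidate, the clean routes of the certificate have probability greater than $1/2$, by Proposition 1. They deliver the correct message in every later relay.

(c) If $\mathcal G$ is $(F+1)$-robust, then $\mathcal G-\mathcal B$ is connected, since two of its components would violate Definition 1. The ends of each of its edges are partners or are joined by a clean route. This gives secure selection.

By (b), the adopted messages form a run of W-MSR on $\mathcal G$ with the same Byzantine set. On a $(2F+1)$-robust graph under an $F$-local Byzantine attack, W-MSR drives the normal states to a common point in their initial convex hull [2]. ∎

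**Remark 1.** Part (b) applies equally to estimation, optimization and vector consensus. Any synchronous message-passing protocol on $\mathcal G$ that tolerates $F$-local attacks from its first step keeps its correctness guarantees, with a slowdown of $2\kappa-1$.

**Remark 2.** For $\kappa=2$, counting can replace the linear program, with a better constant. Let $d=\lfloor\sqrt{(6F+1)N}\rfloor+1$. Each agent first picks $d+F$ candidates, or all if there are fewer. Each agent then tells those who picked it who they all are. An agent *lists* $u$ if at least $2F+1$ of its picks report $u$. Next, $v$ repeatedly selects a non-partner that occurs on at most $2F$ of the lists it has obtained so far, and obtains that agent's list.

Suppose that $v$ selects $d$ normal agents in this way, and fix a set of $d$ normal picks of each. Each set meets at most $2F$ earlier sets in more than $2F$ elements. The Cauchy–Schwarz inequality gives $d^4/N\le d^2+2Fd^2+4Fd^2$, which is false. So each agent makes at most $2(d+F)$ selections.

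Every remaining normal candidate $u$ is listed by $F+1$ normal partners of $v$, each of which shares $F+1$ normal picks with $u$. Its message reaches $v$ in three hops if these partners, and then $v$, adopt a value reported by $F+1$ neighbors, as in certified propagation [9].

### C. Lower Bounds When Agents Know Only Their Candidates

The lower bounds use indistinguishability [15] and the unused-edge arguments of [11], [16]. The task is to join two networks so that each part sees an attack-free system, while the joined graph is robust and the attack is $F$-local.

**Definition 5** (Splice). Let $M_0,M_1$ be $r$-robust graphs with $N$ vertices. A *splice* consists of an $r$-robust graph $\mathcal G$, an $F$-local set $\mathcal B$, a partition of $\mathcal A$ into nonempty sets $\mathcal A_0,\mathcal A_1$, and graphs $\mathcal G_0,\mathcal G_1$ obtained by naming the vertices of $M_0,M_1$ bijectively by $\mathbb V$. For $c=0,1$, it is required that:

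- each agent of $\mathcal A_c$ has the same view in $\mathcal G$ and $\mathcal G_c$;
- if $\tau=1$, so does each Byzantine agent adjacent to $\mathcal A_c$;
- no Byzantine agent is adjacent to both $\mathcal A_0$ and $\mathcal A_1$.

The *seam* is the set of edges of $\mathcal G$ between $\mathcal A_0$ and $\mathcal A_1$. It corresponds to a set of edges in each $M_c$.

**Lemma 3.** Suppose that $M_0,M_1$ have $m$ splices whose seams are pairwise disjoint in $M_0$ and in $M_1$. Then every protocol that achieves secure selection or resilient consensus on all $r$-robust graphs with $N$ agents has an attack-free run of cost at least $m/2$.

*Proof.* Fix a splice. Let $R_c$ be the attack-free run on $\mathcal G_c$ with all initial states equal to $c$. We show that $R_0$ or $R_1$ uses an edge of the seam.

Suppose that neither does. In $\mathcal G$, give the initial state $c$ to $\mathcal A_c$ and to its Byzantine neighbors. Let these neighbors send to $\mathcal A_c$ what they send in $R_c$. If $\tau=1$, this agrees with following the protocol at step $0$, because their views agree.

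By induction on time, each agent of $\mathcal A_c$ receives exactly what it receives in $R_c$, and no message crosses the seam. Secure selection therefore fails. Resilient consensus also fails, since validity in $R_c$ forces the states in $\mathcal A_c$ to converge to $c$.

The same argument holds after any permutation of the names. Let $p_c(h)$ be the probability that the attack-free run with initial states $c$, on a uniformly named copy of $M_c$, uses an edge of the $h$-th seam. Then $p_0(h)+p_1(h)\ge1$. Since the seams are disjoint, the two expected costs add up to at least $m$. ∎

**Theorem 2.** Let $\rho=1$ and $\tau=0$. There is an absolute constant $c_0>0$ with the following properties.

(a) Let $F\ge1$, $r\ge2$ and $N\ge32r^4$. Every protocol that achieves resilient consensus or secure selection on all $r$-robust graphs has an attack-free run of cost at least $c_0N^{3/2}/r^4$.

(b) Let $N$ be sufficiently large and $1\le F\le N^{1/3}$. Every protocol that achieves secure selection on all $(F+1)$-robust graphs has an attack-free run of cost at least $c_0\sqrt F\,N^{3/2}$.

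*Proof.* **Step 1: Planes.** Let $\lambda\le q$ be powers of two. Let $\varphi:\mathbb F_q\to Y$ be an additive surjection whose kernel has $\lambda$ elements. The plane $\Pi(q,\lambda)$ has the point set $\mathbb F_q\times Y$ and the lines
$$\{(x,\varphi(ax)+b):x\in\mathbb F_q\},$$
indexed by $(a,b)\in\mathbb F_q\times Y$. This is a variant of the construction in [17].

There are $q^2/\lambda$ points and equally many lines. Each point is on $q$ lines. Each line has one point in each *column* $\{x\}\times Y$. Two lines with different indices share at most $\lambda$ points.

**Step 2: Robust graphs.** A *frame* is a point–line incidence graph in which every line has at least $r$ points and the points are partitioned into *cells*. Extend a frame to a graph $M$ by adding:

- $r$ new points, called *gates*, each forming its own cell;
- for each cell, $r$ *connectors* adjacent to all its points;
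- a *core* clique of $2r-1$ vertices, adjacent to all connectors;
- *padding* vertices adjacent to all gates, which bring the total to $N$.

The order core, connectors, points, lines, padding shows by Lemma 1 that $M$ is $r$-robust. Below, $M$ always has at most $N/2$ vertices outside the padding.

**Step 3: Splices.** Take two frames, with extensions $M_0,M_1$. In each frame, choose some points as *anchors* and some lines as *ghosts*. Name the ghosts of each side bijectively after the anchors of the other side. For anchors $a_0,a_1$ of sides $0,1$, require that $a_0$ lies on the ghost named $a_1$ if and only if $a_1$ lies on the ghost named $a_0$.

To form $\mathcal G$, take disjoint copies of $M_0$ and $M_1$ without their ghosts and padding. Join each pair $a_0,a_1$ that is incident in the above sense, and add spare agents to reach $N$. Let $\mathcal B$ consist of the spare agents, the gates, and the non-anchor points on ghosts. Add edges to make $\mathcal B$ a clique.

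Let $\mathcal A_c$ be the normal agents of side $c$. In $\mathcal G_c$, the ghosts bear their assigned names and the padding bears all remaining names. Every agent of $\mathcal A_c$ then has the same candidates in $\mathcal G$ and $\mathcal G_c$. The seam consists of the edges between anchors.

The graph $\mathcal G$ is $r$-robust under the following condition.

> $(\ast)$ Some cell of side $0$ has at least $r$ points, each of which is Byzantine or has at least $r$ neighbors in $\mathcal A_1\cup\mathcal B$.

Indeed, first order side $1$ as in Step 2. The other Byzantine agents come next, since they are adjacent to its $r$ gates. Then come the remaining points given by $(\ast)$, the connectors of their cell, and the core of side $0$. The rest of side $0$ follows as in Step 2.

It remains to choose frames for which $(\ast)$ holds and $\mathcal B$ is $F$-local.

**Step 4: Part (a).** Let $q$ be the largest power of two with $8r^2q^2\le N$. Then $q\ge r$. Both frames start from $r$ disjoint copies of $\Pi(q,1)$. On side $0$, replace each line by $r$ twins with the same points, and let the $r$ copies of each point form a cell. On side $1$, the cells are single points. Each extension has at most $4r^2q^2\le N/2$ vertices outside the padding.

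In $\Pi(q,1)$, fix $\lfloor q/r\rfloor$ disjoint blocks of $r$ lines through each point, and $\lfloor q/r\rfloor$ disjoint blocks of $r$ points on each line. Anchors and ghosts are chosen as follows.

- On side $0$, take a point $z$ and one of its blocks $\ell_1,\dots,\ell_r$. In copy $i$, the anchor is $z$ and the ghosts are the $r$ twins of $\ell_i$.
- On side $1$, take a line and one of its blocks. In each copy, that line is the ghost and the $r$ points of the block are the anchors.

Match copy $i$ of side $0$ with copy $i$ of side $1$. The seam then consists of $r$ stars with $r$ leaves each. Their centers form the cell of $z$, so $(\ast)$ holds.

A normal line has at most one Byzantine point. Each cell also has at most one, because a point other than $z$ lies on at most one $\ell_i$. Normal points and core vertices have no Byzantine neighbors. Thus $\mathcal B$ is $1$-local.

Each side offers $m=q^2\lfloor q/r\rfloor$ choices, with pairwise disjoint sets of anchor–ghost edges. Pair the choices of the two sides bijectively. Since $m=\Omega(N^{3/2}/r^4)$, Lemma 3 gives (a).

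**Step 5: Part (b).** Let $r=F+1$. Let $\lambda$ be the power of two in $(F/2,F]$, and let $q$ be the largest power of two not exceeding $\sqrt{FN}/12$. Both frames are $\Pi(q,\lambda)$, where each cell consists of a column and $F$ new points that lie on no line. For large $N$, we have $q\ge r$, and the number of vertices outside the padding is
$$2q^2/\lambda+q(2F+1)+O(F^2)\le N/36+N/4+O(N^{2/3})\le N/2.$$

For a point $z$ on a line $\ell$, take $z$ as the anchor and $\ell$ as the ghost on both sides. On side $0$, add to the clique $\mathcal B$ the $F$ new points in the cell of $z$, and $F$ lines through $z$ other than $\ell$. Those $F$ points together with $z$ satisfy $(\ast)$.

A normal line has at most $\lambda\le F$ Byzantine points. A normal point is on at most $F$ Byzantine lines. The cell of $z$ has at most $F$ Byzantine points, and every other cell has at most one. Thus $\mathcal B$ is $F$-local.

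There are $q^3/\lambda=\Omega(\sqrt F\,N^{3/2})$ such splices, and their seams are distinct single edges. Lemma 3 gives (b). ∎

Theorems 1 and 2(a) determine the link cost of resilient consensus in the usual setting of MSR algorithms.

**Corollary 1.** Let $\rho=1$ and $\tau=0$, and fix $F\ge1$ and $r\ge2F+1$. The least worst-case cost of a protocol that achieves resilient consensus on all $r$-robust graphs with $N$ agents is $\Theta(N^{3/2})$.

### D. Lower Bound With More Knowledge or an Attack-Free Start

The planes are now replaced by graphs with few paths of length $\kappa$.

**Lemma 4.** For each $\kappa\ge2$, there is an integer $F_\kappa$, with $F_2=F_3=F_5=1$, such that the following holds for all large $n$. Some graph $\Gamma$ on $n$ vertices has $\Omega_\kappa(n^{1+1/\kappa})$ edges, girth at least $\kappa+2$, and at most $F_\kappa$ paths of length $\kappa$ between any two vertices.

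*Proof.* For $\kappa\in\{2,3,5\}$, there are graphs with this many edges and girth $2\kappa+2$. They come from projective planes and from [18].

For general $\kappa$, Conlon [19] gives a constant $L$ and graphs with $\Omega_\kappa(n^{1+1/\kappa})$ edges and at most $L$ paths of length $\kappa$ between any two vertices. It remains to remove short cycles. By deleting $O_\kappa(n)$ edges, we may assume that every non-isolated vertex has degree greater than $(L+2)\kappa$.

Then at most $L$ paths of any given length $j\le\kappa$ join two vertices. Otherwise, $L+1$ of them could be extended greedily by a common path of length $\kappa-j$ that avoids them all. Hence each edge shares a cycle of length at most $\kappa+1$ with at most $\kappa^2L$ other edges. Greedily keep at least a $1/(\kappa^2L+1)$ fraction of the edges, no two of them on such a cycle. Take $F_\kappa=L$. ∎

**Theorem 3.** Fix $\rho\ge1$, $\tau\in\{0,1\}$ and $F\ge F_\kappa$. Every protocol that achieves secure selection on all $(F+1)$-robust graphs has an attack-free run of cost $\Omega_{\kappa,F}(N^{1+1/\kappa})$.

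*Proof.* Put $r=F+1$, and take $\Gamma$ from Lemma 4.

**Step 1: The graph $M$.** Add a core clique with $2r-1$ vertices, and fix a core vertex $o$. Give each vertex $x$ of $\Gamma$ a private *tail*, which is a path $x=y_0,y_1,\dots,y_\kappa$ with $y_\kappa$ adjacent to $o$. Call the resulting graph the *skeleton*.

Give each skeleton vertex, called the *owner*, a private *feeder*. The *body* of a feeder has layers $0,\dots,2\kappa$, with consecutive layers completely joined. The last layer has $F$ vertices, all adjacent to the owner. Every other layer has $r$ vertices. Each vertex of layer $0$ is adjacent to $r$ private connectors, which are adjacent to the whole core. Layer $\kappa$ is the *middle layer*.

Finally, add one feeder without an owner. Its last layer is the padding, whose size brings the total to $N$. Choose $n=\Theta_{\kappa,F}(N)$ so that at most $N/2$ vertices lie outside the padding.

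Order the core first, then the connectors, then the layers of each body, and then each tail from $y_\kappa$ to $y_0$. Call this the *standard order*. By Lemma 1, $M$ is $r$-robust.

For each edge $e=uv$ of $\Gamma$, we construct a splice of $M_0=M_1=M$ with seam $\{e\}$. Lemma 3 then proves the theorem.

**Step 2: The normal agents.** Let $T$ be the set of vertices within distance $\kappa-1$ of $u$ in $\Gamma-e$. By the girth condition, $v\notin T$, and $u$ is the only neighbor of $v$ in $T$. Any other vertex of $\Gamma$ outside $T$ has at most $F$ neighbors in $T$, because each such neighbor gives a different path of length $\kappa$ from $u$ to that vertex.

Call the following vertices of $M$ *lost*:

- the vertices $y_0,\dots,y_{\kappa-1}$ on the tails of vertices in $T$, and the bodies of their feeders;
- the bodies of the feeders owned by core vertices or by vertices on the tail of $v$, including $v$;
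- the body of the ownerless feeder.

Let $\mathcal A_0$ consist of all other vertices. In $M-e$, each of them has at most $F$ lost neighbors. The core vertices and the vertices on the tail of $v$ have exactly $F$. The other vertices of $\Gamma$ outside $T$ have at most $F$. All remaining vertices of $\mathcal A_0$ have at most one.

Let $d(\cdot)$ denote the distance from $u$ in $M-e$. A path from $u$ in $M-e$ can first leave the lost set only at a vertex of $\Gamma$ outside $T$, at some $y_\kappa$, or at a connector. Hence

$$
d(x)\ge\kappa\quad\text{for all }x\in\mathcal A_0.\tag{4}
$$

The ghosts of side $0$ are the set $H_u=\{y:d(y)\le\rho-1\}$. Define the lost vertices, the set $\mathcal A_1$ and the ghosts $H_v$ of side $1$ by exchanging $u$ and $v$. By (4), the ghosts of each side are lost on that side, and $H_u\cap H_v=\varnothing$.

**Step 3: The graph $\mathcal G$.** Take a copy of $M-H_u$ as side $0$ and a copy of $M-H_v$ as side $1$, both without padding. Join $v$ on side $0$ to $u$ on side $1$. Add spare agents to reach $N$. The spare agents and the remaining lost vertices are Byzantine. Finally, form a clique on the spare agents and the middle layers of all lost bodies of both sides.

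By Step 2, $\mathcal B$ is $F$-local, and no Byzantine agent has normal neighbors on both sides.

In $\mathcal G_0$, name each ghost after its copy on side $1$, and give the padding the remaining names. Define $\mathcal G_1$ symmetrically. The seam is $\{e\}$.

**Step 4: Robustness.** Ghosts occupy only initial parts of tails and whole final layers of bodies. A surviving skeleton vertex therefore keeps its feeder, and a surviving tail vertex keeps its path to $o$. So the standard order still works for side $1$, and we begin with it.

Next comes the rest of the added clique, which is adjacent to a middle layer of side $1$. On side $0$, the feeders of the core and of the tail of $v$ can now be listed from their middle layers towards their owners.

Agent $v$ then has $F+1$ earlier neighbors: $F$ in its feeder, and $u$. In the same way, we can list the rest of its tail, then $o$, and then the rest of the core. The remaining vertices of side $0$ follow in the standard order. By Lemma 1, $\mathcal G$ is $r$-robust.

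**Step 5: Views.** Identify $\mathcal G_0$ with $M$. Call a vertex *altered* if the agent bearing its name has different candidates in $\mathcal G$ and $\mathcal G_0$.

A vertex with $d(y)\le\rho-2$ is not altered. Its neighbors in $M-e$ are ghosts named after their copies on side $1$, and $e$ is kept as the seam. A vertex with $d(y)\ge\rho+1$ has no ghost neighbor in $M-e$. Thus every altered vertex $y$ is of one of two kinds:

1. $d(y)\in\{\rho-1,\rho\}$;
2. $y$ is in the middle layer of a lost body, or in the last two layers of the ownerless feeder.

Vertices of the second kind are at distance at least $\kappa+1$ from $\mathcal A_0$.

Let $y$ be of the first kind. Any path that uses $e$ and ends at $y$ has length at least $\rho$, because $y$ is at distance at least $\rho-1$ from both $u$ and $v$ in $M-e$. By (4), a path from $\mathcal A_0$ to $y$ that avoids $e$ has length at least
$$\kappa-\rho=\rho+\tau.$$
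If such a path starts at a Byzantine neighbor of $\mathcal A_0$ instead, its length is at least $\rho+\tau-1$.

Consequently, no altered vertex is within distance $\rho-1$ of $\mathcal A_0$. If $\tau=1$, the same holds for the Byzantine neighbors of $\mathcal A_0$. These agents therefore have the same views in $\mathcal G$ and $\mathcal G_0$. Side $1$ is symmetric, so the construction is a splice. ∎

## V. Examples and Discussions

### A. Optimal Costs Under Byzantine Attacks

Table II lists several cases in which the upper and lower bounds match. Except in the second row, $F$ and $r$ are fixed.

**Table II. Optimal worst-case link cost of deterministic protocols**

| Objective | Robustness | $(\rho,\tau)$ | Range | Cost |
|---|---|---|---|---|
| Consensus | $r\ge2F+1$ | $(1,0)$ | $F\ge1$ | $\Theta(N^{3/2})$ |
| Secure selection | $F+1$ | $(1,0)$ | $1\le F\le N^{1/3}$ | $\Theta(\sqrt F\,N^{3/2})$ |
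| Secure selection | $F+1$ | $(1,1)$ | $F\ge1$ | $\Theta(N^{4/3})$ |
| Secure selection | $F+1$ | $(2,0)$ | $F\ge F_4$ | $\Theta(N^{5/4})$ |
| Secure selection | $F+1$ | $(2,1)$ | $F\ge1$ | $\Theta(N^{6/5})$ |

The two checks explain the formula $\kappa=2\rho+\tau$. An extra hop of knowledge extends both (C1) and (C2), whereas the attack-free step extends only (C1).

### B. Comparison With Existing Results

W-MSR [2] uses all candidate links, of which there can be $\Theta(N^2)$. For $\rho=1$ and $\tau=0$, Theorem 1 gives the same resilience with $O(\sqrt F\,N^{3/2})$ links. The price is relaying, agent names and knowledge of $N$. The saving is in links and not in bits, since a relay may carry $N^{O(\kappa)}$ records. An agent may also be selected by many others, which is unavoidable at the center of a star.

The spanning tree of [1] and the nearly linear bound of [6] cannot be reached in the present model in the cases of Table II. In the attack of Lemma 3, every normal agent receives exactly the messages of an attack-free run. No detector based on these messages, including reported two-hop information, can expose the attack without also raising false alarms.

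With $\rho=\lceil\log_2N\rceil$, Theorem 1 gives $O(F\log^4N)$ selections per agent, using quasi-polynomial messages and computation. Logarithmic-radius knowledge therefore suffices for a nearly linear total when $F$ is fixed.

## VI. Conclusion

Active neighbor selection can be carried out under an $F$-local Byzantine attack on any undirected candidate graph, with no loss of resilience and without a detector or trusted broadcast. For fixed $F$, with agents that know only their candidates and no attack-free step, deterministic resilient consensus on $(2F+1)$-robust graphs costs $\Theta(N^{3/2})$ links. For secure selection on $(F+1)$-robust graphs with fixed $F\ge F_\kappa$, the optimal exponent is $1+1/(2\rho+\tau)$.

Three questions remain open. The lower bound for consensus on $(2F+1)$-robust graphs is proved only for $\kappa=2$. The dependence on $F$ is determined only for secure selection with $\kappa=2$. Finally, the lower bounds use the standard $F$-local model of [2], which allows arbitrary edges among attackers, and are not proved for the variant that also limits those edges.
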